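# Price Competition Among Many Charging Stations Is PPAD-Hard with Two-Dimensional User Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies price competition among any number of electric vehicle charging stations with constant, station-specific unit costs. A station either charges at a fixed power or varies its power to provide regulation to the grid. When users differ both in their value for speed and in their reluctance to power variations, the game is a two-dimensional case of the Caplin–Nalebuff model.

Fix any distribution of these preferences with a finite mean and a density that is positive and continuous at some point. We prove that finding equilibrium prices is PPAD-hard, even if each station may forgo a small constant fraction of its best revenue. The hardness extends to planar Hotelling competition with quadratic travel costs, and to mixed logit demand with two normal coefficients. For computable log-concave distributions and capped markups, the approximate problem with unary data is PPAD-complete, and it is NP-hard to decide whether a given regulation provider reaches a given market share in some equilibrium. Under the same conditions, but with one-dimensional preferences and no logit shocks, approximate equilibria with nearly maximal or nearly minimal regulation can be computed in polynomial time.

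## I. Introduction

An Electric Vehicle (EV) usually stays plugged in for longer than it needs. A charging station can therefore let its power follow the regulation requests of the grid, and be paid for doing so. Drivers accept this slower and less regular service only if it is cheap enough. The amount of regulation thus depends on the prices at which competing stations settle, and a grid operator who sets rewards has to predict them. We ask when this can be done efficiently.

Shuai, Maillé and Pelov [1] solve the case of one fixed-power station and one regulation-providing station, with users who differ in a single parameter. They propose adding stations with their own energy sources, and giving stations locations. With many stations, their game becomes an instance of the model of Caplin and Nalebuff [2]. That model also covers Hotelling competition with quadratic travel costs [3], and pure characteristics [4] and mixed logit [5] demand with single-product firms and a common price coefficient. Its pure equilibria are obtained by a fixed-point argument and are computed in practice by iterative methods [6]. To our knowledge, the complexity of finding them was unknown.

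The closest results concern other games. Caragiannis *et al.* [7] prove hardness of deciding whether a price equilibrium exists with finitely many buyer types. Hajiaghayi and Shin [8] prove PPAD-completeness for mixed equilibria of Bertrand networks, and Hajiaghayi and Mahdavi [9] prove PPAD-hardness for network Cournot games with convex costs. In those works, the reduction designs the buyers or the graph of markets. Here there is one market with one fixed population, which may be Gaussian or uniform on a square. Every user can buy from every seller, and a seller is described by three numbers.

Our main result (Proposition III.5) is that this game is PPAD-hard at a constant relative accuracy, for **every** two-dimensional type distribution with a finite mean and a density that is positive and continuous somewhere. So no further assumption on the shape of the distribution can make it tractable, unless PPAD ⊆ FP. For computable log-concave types and capped markups, we also show that the range of equilibrium regulation can be approximated efficiently in one dimension without logit shocks, whereas in two dimensions the viability of a single provider is NP-hard to predict.

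The proof starts from a feature of [1]: on one branch of its best response, a station prices so as to keep a barely viable competitor out. We use such competitors to amplify price signals. Encoding gates by nearly indifferent players goes back to [10], and intermediate firms are used to direct influence in [9], through a different mechanism. The new step is to obtain these effects from affine utilities in the plane.

Section II describes the model, and Section III builds the hard markets. Section IV compares one and two dimensions, and Section V concludes. Proofs are in the appendices.

## II. Model description

### A. Regulation mechanism and incentives

As in [1], the grid sends an up, down or null signal in each slot, with positive probabilities $\rho_u,\rho_d,\rho_0$. An *R-charging* station responds with power $0$, $P_d$ or $P_n$ respectively, where $0<P_n<P_d$ are its own parameters. An *S-charging* station keeps its power fixed. Let $\bar P_i$ and $\delta_i$ be the mean and standard deviation of the power at station $i\in\{1,\dots,N\}$.

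The map $(P_d,P_n)\mapsto(\bar P,\bar P^2+\delta^2)$ has Jacobian $2\rho_d\rho_0(P_n-P_d)\neq0$. Hence the pairs $(\bar P,\delta)$ of R-charging stations form an open cone.

Serving one EV costs station $i$ an amount $c_i\in\mathbb R$, net of regulation rewards. Stations may have their own energy sources, so the $c_i$ are arbitrary. Station $i$ charges $c_i+m_i$ per EV, with a *markup* $m_i\in[0,\bar m]$. The *cap* $\bar m\ge1$ may be infinite.

### B. User preferences

In [1], a user values station $i$ at $\theta(\bar P_i-\gamma\delta_i)$, where $\theta$ measures the value of speed and $\gamma$ the reluctance to variations. We write the utility as

$$V_i=a_i\cdot z-c_i-m_i+\sigma e_i .$$

If $\gamma$ is common to all users, as in [1], the type is $z=\theta$ and $a_i=\bar P_i-\gamma\delta_i$. If $\gamma$ varies, then $z=(\theta,\theta\gamma)$ and $a_i=(\bar P_i,-\delta_i)$. The $e_i$ are independent standard Gumbel shocks, so $\sigma=0$ gives the utilities of [1] and $\sigma=1$ gives mixed logit.

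Not charging is option $0$, with $a_0=0$ and $c_0=m_0=0$. The vectors $a_0,\dots,a_N$ are distinct, and the law $\nu$ of $z$ has a density. Each user takes the best option, and $\alpha_i(m)$ denotes the resulting market share.

**Definition II.1.** In the *pricing game*, station $i$ chooses $m_i$ and earns $R_i(m)=m_i\alpha_i(m)$. Given $\varepsilon,\eta\ge0$, it is *content* if

$$R_i(m)\ge(1-\varepsilon)\sup_t R_i(t,m_{-i})-\eta .$$

An *$(\varepsilon,\eta)$-equilibrium* is a profile at which all stations are content. It is *exact* if $\varepsilon=\eta=0$.

Revenues are continuous, since ties have probability zero. If $\nu$ is log-concave, then $R_i$ is log-concave in $m_i$, because marginals of log-concave functions are log-concave [11]. An exact equilibrium then exists whenever markups are restricted to compact intervals, by Kakutani's theorem. This is the argument of [2].

A law $\nu$ on $\mathbb R^2$ is *admissible* if it has a finite mean and its density is positive and continuous at some point. Every log-concave density qualifies. A law is *computable* if the mass of a rational box can be found within $\beta$ in time polynomial in $1/\beta$ and in the description of the box.

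The law is always fixed. An instance lists $a_i,c_i,\sigma,\bar m$ and $\eta>0$ as rationals written **in unary**, so all magnitudes and precisions are polynomial.

## III. Analysis of the game

We build a market whose equilibrium markups solve a prescribed system of equations.

### A. A market on a hexagonal tiling

*1) Networks.* Consider the triangular lattice generated by two unit vectors at $60^\circ$. In lattice coordinates, neighbouring sites differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$.

A *network* is a finite set of sites called *gates*. All other sites are *ground* and have value $v_g=0$. Each gate $h$ has one or two neighbouring *inputs* $g$, written $g\to h$, and a rule

$$\Phi_h(v)=\Big[b_h-\sum_{g\to h}w_{gh}v_g\Big],$$

where $[\cdot]$ is the projection onto $[0,1]$. Only four rules are allowed:

$$[2-3v],\qquad [1-\tfrac12v-\tfrac12v'],\qquad [2-2v-v'],\qquad [8-8v].$$

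No two gates are inputs of each other. Each gate $h$ has a designated ground neighbour $h^\circ$ that is not one of its inputs. With $\omega=1/200$, a *solution* is a vector $v\le 1$ such that $|v_h-\Phi_h(v)|\le\omega$ at every gate.

*2) Offers.* Let the gates lie within distance $D\ge1$ of the origin. We use the sites within distance $D+10$, and let $K$ be the disc of radius $D+5$. Put

$$L_g(z)=g\cdot z-|g|^2/2,\qquad U=\max_g L_g\ge0 .$$

On $K$, the function $L_g$ is largest on the hexagon of points nearest to $g$. We call the sides of these hexagons *walls*. Area is normalized so that a strip of width $u$ along a wall has area $u$. A hexagon then has area $3/2$.

For the wall from $g$ to $h$, let $\xi=L_h-L_g$ be the signed distance past it. Let $s$ be the orthogonal affine coordinate that runs over $[-\frac12,\frac12]$ along it.

We fix a small rational $\lambda>0$, then a rational $\mu>0$ that is small in terms of $\lambda$, and set

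$$M=\lambda^2,\qquad \varepsilon=\mu^4 .$$

These are absolute constants. Constants in $O(\cdot)$ are absolute, and those in $O_\lambda(\cdot)$ depend only on $\lambda$.

An *offer* is the utility that a station provides at zero markup. Table I lists the offers we use.

**Table I. Offers**

| Name | One for each | Offer | Kind |
|---|---|---|---|
| gate | gate $h$ | $L_h+M$ | strategic |
| relay | input $g\to h$ | $L_g+\lambda\xi+3\mu$ | strategic |
| ground | ground site $g$ | $L_g$ | fixed |
| ceiling | gate $h$ | $L_h-\mu$ | fixed |
| floor | gate $h$ | $(1-\varphi_h)L_h+\varphi_hL_{h^\circ}$ | fixed |
| wedge | input $g\to h$ | $L_h-(\xi+\mu T_{gh}s)/(1+k_h)$ | fixed |

The parameters are

$$W_h=\sum_{g\to h}w_{gh},\quad k_h=\frac1{2W_h},\quad C_h=\frac{k_h^2}{12},\quad T_{gh}=\frac{6W_h}{w_{gh}},\quad \frac1{\varphi_h}=\frac3{2M}-S_h,$$

$$S_h=n_{\rm in}\Big(1+\frac{k_h}2\Big)+2C_h(b_h-3W_h)+\frac{n_{\rm out}}\lambda+n_{\rm plain}.$$

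Here $n_{\rm in}$ and $n_{\rm out}$ count the input and output walls of $h$, and $n_{\rm plain}=5-n_{\rm in}-n_{\rm out}$. Note that $k_h\in[\frac1{16},\frac12]$, that $T_{gh}\in[6,18]$, and that $\varphi_h$ is of order $\lambda^2$.

We also allow one strategic *probe* offer $\frac13(L_h+L_{g'}+L_{g''})-\frac\mu6$. Here $h$ is a gate, $g'$ and $g''$ are ground, the three sites are mutually adjacent, and no wall between them carries an offer.

*3) Stations.* Each strategic offer is made by one station. Each fixed offer is made by two *twins*, whose competition removes their markups in effect.

Let $\nu$ be admissible. Choose a disc on which its density is positive and varies by a factor less than $1+\varepsilon$. Choose an affine bijection $\psi$, rational in lattice coordinates and with dilation of order $D$, such that $\psi^{-1}(K)$ lies in that disc. The density of $\psi(z)$ on $K$ then lies in $[p,(1+\varepsilon)p]$ for some rational $p\le1$ of order $D^{-2}$.

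Take a reference R-charging station with rational $(a_*,c_*)$ such that $a_*\cdot z-c_*$ is bounded below by a positive constant on the disc. If station $i$ makes the offer $\ell_i$, define its data by

$$a_i\cdot z-c_i=a_*\cdot z-c_*+\kappa\,\big(\ell_i(\psi(z))+i\,\iota\, z_1\big).$$

Here $\kappa$ and $\iota$ are small inverse polynomials in $N$. The last term only makes the $a_i$ distinct. For small $\kappa$, all stations are R-charging stations, by Section II-A.

From now on we subtract the reference utility, divide all amounts of money by $\kappa$, and write $z$ for $\psi(z)$. Option $i$ then yields $\ell_i(z)-m_i+Z_i$, where $Z_i$ collects the perturbation and the logit shock. Put $Z=\max_i|Z_i|$. Taking $\kappa$, $\iota$ and $\sigma/\kappa\ge0$ small enough gives

$$\ell_0\le U-1\ \text{ on }K,\qquad \mathbb E Z\le\zeta^2,\qquad\text{where }\ \zeta=\mu^4p/N. \tag{1}$$

We set $\eta=4\zeta^2$ in these units. The instance has $N=\Theta(D^2)$ stations and is built in polynomial time.

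### B. Best-response prices

*1) Twins.* Fix a profile $m$. The *cell* of a strategic station $i$ at markup $t\ge-\mu$ is the set where $\ell_i-t$ strictly exceeds every fixed offer, and also $\ell_j-m_j$ for every other strategic $j$. Let $A_i(t)$ be its area, and let $\pi_i(t)=tA_i(t)$.

We say that $i$ *passes the test* $t\in[2\zeta,1]$ if

$$R_i(m)\ge(1-\varepsilon)R_i(t-2\zeta,m_{-i})-\eta .$$

A content station passes every test. The first proposition removes the type distribution, the noise and the twins from the analysis.

**Proposition III.1.** *If all twins are content and a strategic station $i$ passes the test $t$, then $\pi_i(m_i-\zeta)\ge\pi_i(t)-O(\mu^4)$.*

The proof is in Appendix A.

*2) Relays.* Write the markup of gate $h$ as $M+\mu y_h$. We call $y_h$ its *offset* and $v_h=\min(y_h,1)$ its *value*. A profile is *in range* if all offsets lie in $[-\frac14,\frac54]$.

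**Proposition III.2.** *Suppose that the profile is in range and all twins are content. A content relay on $g\to h$ has markup $\mu x$, with $x=\frac12(3+v_g)+O(\sqrt\lambda)$.*

*3) Gates.* The floor makes the revenue of a gate almost flat for offsets in $[0,1]$. When an input raises its price, the relay follows, and the wedge takes over more of the wall. The gate then faces a more elastic demand and lowers its price. Since its revenue was almost flat, this response can be several times larger than its cause.

**Proposition III.3.** *Suppose that all twins are content.*

*(a) A content gate has its offset in $[-\frac14,\frac54]$.*

*(b) Suppose also that the profile is in range and all relays are content. If gate $h$ passes the test $M+\mu\min\{\Phi_h(v),1-\lambda\}$, then $|y_h-\Phi_h(v)|\le\omega$.*

Both propositions are proved in Appendix B.

### C. Nash equilibrium

**Proposition III.4.** *Consider the market built from a network and an admissible law $\nu$.*

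*(a) It has an $(\varepsilon,\eta)$-equilibrium.*

*(b) In every $(\varepsilon,\eta)$-equilibrium, the values $v$ are a solution of the network.*

*(c) Let $\nu$ be log-concave and $\bar m<\infty$. Let $I_h\subseteq[-\frac14,\frac54]$ be closed intervals such that $\Phi_h(v)\pm2\omega\in I_h$ for all $h$ whenever $y\in\prod_g I_g$. Then some exact equilibrium has $y\in\prod_g I_g$.*

The proof is in Appendix C. Networks can express any circuit with feedback, which gives the main result.

**Proposition III.5.** *There is an absolute constant $\varepsilon>0$ such that the following holds for every admissible law $\nu$ on $\mathbb R^2$.*

*(a) Finding an $(\varepsilon,\eta)$-equilibrium, in instances that have one, is PPAD-hard. This holds for $\sigma=0$ and for $\sigma=1$, with or without a cap, and with R-charging stations only.*

*(b) If $\nu$ is log-concave and computable and the cap is finite, finding a $(0,\eta)$-equilibrium is in PPAD. Finding an $(\varepsilon,\eta)$-equilibrium is then PPAD-complete.*

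The proof is in Appendix D. The constant $\varepsilon$ is very small, and we have not tried to optimize it.

## IV. Comparison between one and two dimensions

### A. Amount of regulation

Let $r_i\in[0,1]$ be the regulation that station $i$ supplies per EV. The grid obtains $\mathcal R(m)=\sum_i r_i\alpha_i(m)$. With a common $\gamma$, as in [1], this amount can be bracketed for any number of stations.

**Proposition IV.1.** *Let $\nu$ be a computable log-concave law on $\mathbb R$, and let $\sigma=0$ and $\bar m<\infty$. In polynomial time one can compute $(0,\eta)$-equilibria $m^-$ and $m^+$ such that every exact equilibrium $m$ satisfies*

$$\mathcal R(m^-)-\eta\le\mathcal R(m)\le\mathcal R(m^+)+\eta .$$

The proof is in Appendix E. In two dimensions, neither end of such a bracket can be computed in polynomial time unless P = NP, even when only one $r_i$ is nonzero.

**Proposition IV.2.** *Let $\nu$ have a log-concave density on $\mathbb R^2$, and let $\sigma\in\{0,1\}$ and $\bar m<\infty$. Given an instance, an R-charging station $i$ and $\tau>0$, it is NP-hard to distinguish between these cases:*

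- *some exact equilibrium has $\alpha_i\ge\tau$;*
- *every $(\varepsilon,\eta)$-equilibrium has $\alpha_i\le\tau/N$.*

*The same holds with the two conditions on $\alpha_i$ exchanged.*

The proof is in Appendix F.

### B. Coarse equilibria

The constant in Proposition III.5 cannot be taken close to $1$, unless PPAD ⊆ FP.

**Proposition IV.3.** *Let $\nu$ be uniform on a rational convex polygon, and let $\sigma=0$ and $\bar m=\infty$. A $(2/\sqrt{27},\eta)$-equilibrium can be computed in polynomial time. In it, every station earns at least $61.5\%$ of its best-response revenue, less $\eta$.*

The proof is in Appendix G.

### C. Application to other markets

Taking $\nu$ Gaussian and $\sigma=1$ in Proposition III.5 gives PPAD-completeness for capped pricing by single-product firms under mixed logit demand, with two normal coefficients and a common price coefficient.

The hardness proofs also cover locations. They use only three facts about option $0$: it is unattractive on $K$, its utility is convex in the type, and ties with it have probability zero.

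- **Planar Hotelling competition.** A user at $z$ pays a travel cost $|z-z_i|^2$. Adding $|z|^2$ to all utilities gives $a_i=2z_i$ and a convex utility for option $0$. Propositions III.5(a) and IV.2 therefore apply.
- **Stations along a road.** Keep a common $\gamma$, and let a user at $x\in\mathbb R$ pay $(x-x_i)^2$. The type is $(\theta,x)$, and $a_i=(\bar P_i-\gamma\delta_i,2x_i)$. Any positive first coordinate can be realized by either kind of station. In Proposition IV.2, the designated station can thus be the only R-charging one. The NP-hard question then concerns the *total* regulation received by the grid.

## V. Conclusion and perspective

The dimension of user preferences governs how hard it is to predict competition among charging stations. Under the log-concavity assumptions above, one dimension allows efficient approximation for any number of stations. With two, equilibria still exist, but finding one is as hard as finding a Brouwer fixed point.

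These are worst-case results, and our markets use carefully tuned costs. It would be useful to know whether a common wholesale price restores tractability. Another question is the best accuracy attainable in polynomial time for uniform types, which we have only placed between $\varepsilon$ and $2/\sqrt{27}$.

## Appendix A. Proof of Proposition III.1

*One pair of twins.* Let $f,f'$ be twins with $m_f\le m_{f'}$. Let $X$ be $\ell_f+Z_f$ minus the best utility among the options other than $f,f'$. Suppose that $m_f>0$, and put

$$\Pi=\sup_{0<t\le m_f}t\,\mathbb P(X\ge t).$$

If either twin moves to $0.9t$ with $t\le m_f$, it wins whenever $X\ge t$ and $2Z<0.1t$. By (1) and Markov's inequality, the supremum of its revenue is at least $0.9\Pi-18\zeta^2$.

A current customer of either twin pays a markup of at most $m_f+2Z$, and has $X\ge m_f-2Z$. That markup is therefore at most $m_f\mathbf 1\{X\ge0.9m_f\}+22Z$. Since both twins are content and $\varepsilon\le0.1$,

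$$2\big(0.9(0.9\Pi-18\zeta^2)-4\zeta^2\big)\le R_f+R_{f'}\le\Pi/0.9+22\zeta^2 .$$

Hence $\Pi=O(\zeta^2)$.

Let $V$ be the utility that the user attains. The event $\{\ell_f+Z_f-V>t\}$ is empty if $t\ge m_f$, and otherwise implies $X\ge t$. Its probability is thus $O(\zeta^2/t)$ for every $t>0$, also when $m_f=0$.

*All offers.* Let $B(z)$ be the maximum of the fixed offers and of $\ell_j-m_j$ over strategic $j$. Let $\Delta=B-(\ell_i-m_i)$, where $i$ is the chosen option. Then $\Delta\le2Z+\max_f(\ell_f+Z_f-V)^+$, where $f$ ranges over the cheaper twin of each pair. Therefore

$$\mathbb P(\Delta\ge t)=O(N\zeta^2/t)\qquad(t>0). \tag{2}$$

The best fixed offer is at least $U-\mu$ everywhere. Every strategic offer is at most $U+M$, and outside $K$ it is at least $1$ below the best fixed offer. Cells therefore lie in $K$. They lie within bounded distance of their gate, so their areas are $O(1)$.

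*The deviation.* A user in the cell of $i$ at markup $t$ with $Z\le\zeta$ chooses $i$ at markup $t-2\zeta$. Thus

$$R_i(t-2\zeta,m_{-i})\ge(t-2\zeta)\big(pA_i(t)-\zeta\big)\ge p\,\pi_i(t)-O(\zeta). \tag{3}$$

*The current revenue.* A customer of $i$ with $\Delta<\zeta$ lies in its cell at markup $m_i-\zeta$. If $m_i\le1$, then (2) gives

$$R_i(m)\le p\,\pi_i(m_i-\zeta)+O(\varepsilon p+N\zeta).$$

If $m_i>1$, that cell is empty and every customer has $\Delta\ge m_i/2$. Then $R_i(m)=O(N\zeta^2)$ by (2), and the same bound holds.

Insert both bounds into the test, divide by $p$, and use $\varepsilon p=N\zeta=\mu^4p$. ∎

## Appendix B. Proofs of Propositions III.2 and III.3

*Localization.* Suppose that gate offsets are at least $-\frac12$ and other markups at least $-\mu$. Each offer, net of its markup, is then at most $\bar\ell(z)+O(\mu)(1+|z-g|)$. Here $\bar\ell$ is a convex combination of the functions $L$ of one, two or three mutually adjacent sites, one of which is $g$. Its weights are bounded below in terms of $\lambda$. Call the hexagon, wall or vertex shared by these sites the *home* of the offer.

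On $K$, the function $U$ equals the maximum of $L_g$ over the whole lattice. That maximum minus $\bar\ell$ is convex, piecewise affine and nonnegative, and it vanishes exactly on the home. It is therefore at least $c_\lambda\operatorname{dist}(z,\text{home})$ for some $c_\lambda>0$. An offer matters only where it reaches $U-\mu$, hence only within $O_\lambda(\mu)$ of its home.

We discard discs of radius $O_\lambda(\mu)$ around the vertices, at a cost of $O_\lambda(\mu^2)$ in the area of any cell. Cells can then be computed wall by wall.

On the wall $g\to h$, put $u=\xi/\mu$. After subtracting $L_g$ and dividing by $\mu$, the relevant offers are

$$\underbrace{-v_g}_{\text{side }g},\qquad\underbrace{\lambda u+3-x}_{\text{relay}},\qquad\underbrace{\frac{k_hu-T_{gh}s}{1+k_h}}_{\text{wedge}},\qquad\underbrace{u-v_h}_{\text{side }h}. \tag{4}$$

*Proof of Proposition III.2.* For $x\ge4$ the relay offers at most $U-\mu$, so its cell is empty. For $x\in[-1,4]$ and fixed $s$, it wins between $u=(x-3-v_g)/\lambda$ and an upper endpoint that is $O(1)$, by (4). In both cases,

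$$\pi(\mu x)=\frac{\mu^2}{\lambda}\Big(x(3+v_g-x)^++O(\lambda)+O_\lambda(\mu)\Big).$$

Apply Proposition III.1 with $t=\mu(3+v_g)/2$. The number $x-\zeta/\mu$ then maximizes the leading term up to $O(\lambda)$. It is therefore within $O(\sqrt\lambda)$ of $(3+v_g)/2$, and so is $x$. ∎

*Proof of Proposition III.3(a).* Here the other markups are arbitrary. Let $G$ be $L_h$ minus the best competing offer, net of markups, leaving out the floor and ceiling of $h$. The function $G$ is concave.

For $0\le t\le M$, the cell of $h$ at markup $M-t$ is $\{G>-t\}$. Indeed, the gate always beats its ceiling, and it beats its floor wherever it beats $L_{h^\circ}$.

If $|z-h|\le\frac14$, then $L_h-L_g\ge|g-h|^2/4$ for all $g\ne h$. Every offer entering $G$ puts weight at least $\lambda$ on sites other than $h$. It exceeds its convex combination by at most $M$ if it is a gate, and by $O(\mu)(1+|z-g|)$ otherwise. So $G\ge\lambda/8$ on this disc, and $\pi_h(M)\ge cM$ for an absolute $c>0$.

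By concavity, $\{G>-t\}$ lies in the dilation of $\{G>0\}$ about $h$ by the factor $1+8t/\lambda$. For $\lambda\le1/32$, this gives

$$\frac{\pi_h(M-t)}{\pi_h(M)}\le\Big(1-\frac tM\Big)\Big(1+\frac{8t}\lambda\Big)^2\le e^{-t/(2M)}.$$

The test $M$ yields $\pi_h(m_h-\zeta)\ge(1-O_\lambda(\mu^4))\pi_h(M)>0$. Hence $m_h-\zeta\ge M-O_\lambda(\mu^4)$. Also $m_h-\zeta<M+\mu$, since otherwise the ceiling empties the cell. The claim follows. ∎

*Proof of Proposition III.3(b).* Keep all other markups fixed, and let $h$ use an offset $y\in[-\frac12,1)$. We drop the index $h$ from its parameters. By localization,

$$A_h(M+\mu y)=\tfrac32-\mu\Psi(y)+O_\lambda(\mu^2),$$

where $\Psi$ adds up the average retreat of the boundary at the six walls, in units of $\mu$. Below, "const" denotes terms that do not depend on $y$.

A plain wall facing $g$ contributes $y-v_g$. The floor wall contributes $\max(y,y/\varphi)$.

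On an output wall, the relay imposes the retreat $(y+3-x)/\lambda$. By Proposition III.2 this is at least $(\frac12-O(\sqrt\lambda))/\lambda$, while the other offers in (4) impose $O(1)$. The contribution is therefore $y/\lambda+\text{const}$.

On an input wall $g\to h$, write $T=T_{gh}$. By (4), the retreat at position $s$ is

$$\max\big\{y-v_g,\ u_0,\ (1+k)y-Ts\big\},\qquad u_0=\frac{y+3-x}{1-\lambda}=y+\frac{3-v_g}2+O(\sqrt\lambda).$$

The first term is smaller than $u_0$. Put

$$q=(1+k)y-u_0=ky-\tfrac12(3-v_g)+O(\sqrt\lambda).$$

Since $|q|\le3\le T/2$, the average over $s$ equals

$$u_0+\frac{(q+T/2)^2}{2T}=\Big(1+\frac k2\Big)y+\frac{w_{gh}}{12W}\Big(k^2y^2+ky(v_g-3)\Big)+\text{const}+O(\sqrt\lambda).$$

Let $Y=b-\sum_g w_{gh}v_g$, so that $\Phi_h(v)=[Y]$. Summing over all walls and using $1/W=2k$, we obtain

$$\Psi(y)=C(y-Y)^2+Sy+\max(y,y/\varphi)+\text{const}+O(\sqrt\lambda).$$

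Now $\Psi=O_\lambda(1)$ and $3/(2M)-S=1/\varphi$. Multiplying the area by $M+\mu y$ gives

$$\pi_h(M+\mu y)=\text{const}+\mu M\big(f(y)+O(\sqrt\lambda)+O_\lambda(\mu)\big),$$

$$f(y)=-C(y-Y)^2-(1/\varphi-1)\max(-y,0).$$

Since $|Y|=O(1)$ and $1/\varphi$ is large, $f$ is maximized on $(-\infty,1]$ at $[Y]$. By strong concavity, $f([Y])-f(y)\ge C(y-[Y])^2$ on that half-line. The tested offset $\min([Y],1-\lambda)$ loses only $O(\lambda)$ in $f$, and its value of $\pi_h$ is close to $3M/2$.

By Proposition III.1, the offset $\tilde y=y_h-\zeta/\mu$ has positive $\pi_h$, so it lies in $[-\frac12,1)$. The same proposition then gives $C(\tilde y-[Y])^2=O(\sqrt\lambda)$. As $C\ge1/3072$, we get $|y_h-[Y]|=O(\lambda^{1/4})\le\omega$. ∎

## Appendix C. Proof of Proposition III.4

(a) Give all twins zero markup, restrict the other markups to $[0,1]$, and replace the type law by the constant density $p$ on $K$. This auxiliary game is log-concave, so it has an exact equilibrium $m$. Write $R'$ for its revenues.

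In the true game, a twin that deviates to $t$ sells only if $2Z\ge t$. It thus earns at most $2\zeta^2$. The same bound holds for what a strategic station earns outside $K$. A strategic station with markup $t>1$ sells only if $2Z\ge t/2$, and earns at most $4\zeta^2=\eta$. For markups in $[0,1]$, we have $R_i'\le R_i\le(1+\varepsilon)R_i'+2\zeta^2$. All stations are therefore content at $m$.

(b) The profile is in range by Proposition III.3(a). Part (b) of that proposition gives $|y_h-\Phi_h(v)|\le\omega$. Replacing $y_h$ by $v_h$ does not increase this distance, because $\Phi_h\le1$.

(c) Restrict the offsets to the intervals $I_h$, leave the other stations unrestricted, and take an exact equilibrium of this game. Twins and relays are content. The deviation used by the test in Proposition III.3(b) has its offset within $2\omega$ of $\Phi_h(v)$, so it is available and the test is passed. Thus $|y_h-\Phi_h(v)|\le\omega$, and $y_h$ is interior to $I_h$.

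The revenue of $h$ is positive by (3). A positive local maximum of a log-concave function is global, so the restrictions can be removed. ∎

## Appendix D. Proof of Proposition III.5

*The source problem.* A Pure-Circuit instance has nodes $1,\dots,n$, each of which is the output of exactly one constraint. One seeks values in $\{0,1,\bot\}$ satisfying constraints of two kinds.

- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output is a bit, and both equal the input if the input is a bit.

This problem is PPAD-complete [12, Theorem 2.1].

We work with *circuits* in which each node $i$ has a type, OR or NOR, and a set $\mathcal I(i)$ of inputs. A PURIFY constraint becomes two OR nodes with the same single input.

*The network.* In lattice coordinates, node $i$ is given the path

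$$(-4n-3,-4i)\to(4i,-4i)\to(4i,4i)\to(-4i,4i)\to(-4i,-4n-1).$$

If $i$ is a NOR node, the path skips the corner $(4i,4i)$ by a step $(-1,1)$. The first site of each path is ground, and its other sites are gates.

Call the first segment *row $i$* and the last *column $i$*. The only intersections are those of row $i$ with column $j$ at $\mathsf c=(-4j,-4i)$, for all $i,j$. Let $\mathsf w,\mathsf n,\mathsf e,\mathsf s$ be the sites at $(-1,0)$, $(0,1)$, $(1,0)$, $(0,-1)$ from $\mathsf c$. Note that $\mathsf s$ is adjacent to $\mathsf w$, and $\mathsf e$ to $\mathsf n$.

We cross the signals by the usual device of adding and subtracting:

$$\Phi_{\mathsf c}=[1-\tfrac12v_{\mathsf w}-\tfrac12v_{\mathsf n}],\quad \Phi_{\mathsf s}=[2-2v_{\mathsf c}-v_{\mathsf w}],\quad \Phi_{\mathsf e}=\begin{cases}[2-2v_{\mathsf c}-v_{\mathsf n}]&j\notin\mathcal I(i),\\ [8-8v_{\mathsf c}]&j\in\mathcal I(i).\end{cases}$$

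A crossing with $j\in\mathcal I(i)$ is a *tap*. Every other gate is an *inverter*, with the rule $[2-3v]$ applied to its predecessor.

Every site on a path has a coordinate divisible by $4$. It has a neighbour with no such coordinate, which serves as $h^\circ$. So this is a network, with $D=O(n)$.

*Decoding.* In a solution, all values lie in $[-\omega,1]$. Hence $v_{\mathsf c}$ is within $2\omega$ of $1-\frac12(v_{\mathsf w}+v_{\mathsf n})$. It follows that

$$|v_{\mathsf s}-v_{\mathsf n}|\le6\omega,\qquad\begin{cases}|v_{\mathsf e}-[4(v_{\mathsf w}+v_{\mathsf n})]|\le17\omega&\text{at a tap},\\ |v_{\mathsf e}-v_{\mathsf w}|\le6\omega&\text{otherwise}.\end{cases}$$

Call a value a *clean* bit if it is within $\omega$ of that bit. An inverter turns a value at most $\frac13$ into a clean $1$, and a value at least $\frac23$ into a clean $0$. Two inverters separate consecutive crossings. We obtain the following facts.

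1. A clean bit at a site $\mathsf n$ reappears at all later sites $\mathsf n$ of its column. If $v_{\mathsf n}<\frac14$, all these later sites carry a clean $0$.
2. Each row reaches its first crossing with a clean $0$. It keeps a clean $0$ at its sites $\mathsf w$ as long as its taps read clean zeros, since then $v_{\mathsf e}\le25\omega$.
3. At a tap with $v_{\mathsf n}\ge\frac14$, we have $v_{\mathsf e}\ge1-21\omega$. All later sites $\mathsf e$ of that row then have value at least $\frac23$.

Let $X_i$ be the bit at $(-4i,-3)$, the first site $\mathsf n$ of column $i$, if its value is clean. Otherwise let $X_i=\bot$. From the last site $\mathsf e$ of row $i$, this site is reached through $24i+6$ inverters for an OR node, and $24i+5$ for a NOR node. Two properties follow.

**(P1)** If all inputs of $i$ are $0$, then $X_i=0$ for OR and $X_i=1$ for NOR. If some input is $1$, then $X_i=1$ for OR and $X_i=0$ for NOR.

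**(P2)** If $i<i'$ are OR nodes with the same single input $j$, then $X_i=1$ or $X_{i'}=0$.

For (P2), column $j$ meets row $i$ first. If $v_{\mathsf n}\ge\frac14$ there, then $X_i=1$. Otherwise row $i'$ reads a clean $0$.

*Proof of (a).* By (P1) and (P2), $X$ solves the Pure-Circuit instance. By Proposition III.4, the market has an $(\varepsilon,\eta)$-equilibrium, and each one yields such an $X$. The construction allows $\sigma=0$ or an inverse polynomial $\sigma>0$. In the second case, dividing all amounts of money by $\sigma$ gives $\sigma=1$. The $a_i$ stay in the cone of R-charging stations.

*Proof of (b).* The projections of a fixed log-concave law on unit vectors have uniformly bounded densities. The distances $|a_i-a_j|$ are at least inverse polynomial. Conditioning on the shocks then shows that shares and revenues are Lipschitz in $m$, with a polynomial constant.

Let $\beta=\eta/10$. We first build rational functions $\hat R_i$ within $\beta$ of $R_i$ that are exactly computable and polynomially Lipschitz. If $\sigma=0$, replace it by a small inverse polynomial, which affects only near-ties. Replace $\nu$ by rational weights on a fine polynomial grid. In the logit formula, subtract the largest utility and replace the exponential on $(-\infty,0]$ by a nonnegative piecewise linear approximation equal to $1$ at $0$.

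Let $t$ range over a polynomial grid of $[0,\bar m]$ that loses at most $\beta$ in revenue. Define

$$\Gamma_i(m)=\frac{\sum_t t\,w_t}{\sum_t w_t},\qquad w_t=\Big(\hat R_i(t,m_{-i})-\max_{t'}\hat R_i(t',m_{-i})+\beta\Big)^+ .$$

The denominator is at least $\beta$, so $\Gamma$ is a polynomial-time computable, polynomially Lipschitz self-map of a cube. For such maps, finding a point that moves by less than a prescribed amount is in PPAD [13].

Each $t$ with $w_t>0$ loses at most $4\beta$ against the best response. By quasi-concavity, so does the average $\Gamma_i(m)$. A point that $\Gamma$ moves by a small enough inverse polynomial is therefore a $(0,\eta)$-equilibrium. ∎

## Appendix E. Proof of Proposition IV.1

Let $F$ be the distribution function of $\nu$. A *chain* is a sequence of options with increasing slopes $a_i$, each with a markup (zero for option $0$). Non-members have zero markup. Let $\theta_{hi}$ be the type indifferent between consecutive members $h,i$. At the two ends we add virtual members with slopes and thresholds $\mp\infty$, which every option beats.

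A chain is *$\beta$-valid* if the following hold for each member $i$, with predecessor $h$ and successor $j$.

1. $F(\theta_{hi})\le F(\theta_{ij})+\beta$.
2. Each non-member with slope between $a_h$ and $a_i$ beats both $h$ and $i$ on a mass of at most $\beta$. The same holds between $i$ and $j$.
3. If $i\neq0$, it can gain at most $\beta$ in its *local market*, formed by the options with slopes in $[a_h,a_j]$.

*Exact equilibria give $0$-valid chains.* Take the options with positive share as members. A non-member station sells nothing at any positive markup, and hence nothing at zero. Its line at zero markup thus lies weakly below the envelope of the members on the support of $\nu$. Setting all these markups to zero preserves the shares and the equilibrium. Conditions 1 and 2 follow.

An option with slope below $a_h$ lies weakly below $h$ at an interior point of the interval served by $h$. It lies strictly below $h$ to the right of that point. The symmetric statement holds for slopes above $a_j$. Removing these options therefore leaves the revenue of $i$ unchanged near $m_i$. So $m_i$ is a positive local maximum of the local revenue, and by log-concavity a global one. This is condition 3.

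*Valid chains give approximate equilibria.* Discard the types in any interval $[\theta_{ij},\theta_{hi}]$, and those counted in condition 2. Their mass is $O(N\beta)$. For each remaining type, utility is unimodal along the chain and no non-member is best, apart from null ties. Hence

$$\alpha_i=\big(F(\theta_{ij})-F(\theta_{hi})\big)^++O(N\beta).$$

The leading term is an upper bound on the current share of $i$ in its local market. No deviation earns more in the full market than in the local one. A non-member earns at most $\bar m\beta$ at any markup. The profile is thus a $(0,O(N\bar m\beta))$-equilibrium.

*The algorithm.* Take $\beta$ to be a small constant times $\eta/(N^2\bar m)$. All the quantities above are polynomially Lipschitz in the markups. Rounding a $0$-valid chain to a fine polynomial grid therefore gives a $\beta/2$-valid chain, and changes each share by at most $\beta$.

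Form a directed acyclic graph whose vertices are consecutive pairs of members with grid markups. Its arcs are the triples $(h,i,j)$ that satisfy conditions 1–3. We test these numerically, accepting every $\beta/2$-valid triple and only $\beta$-valid ones. Give such an arc the weight $r_i(F(\theta_{ij})-F(\theta_{hi}))^+$, computed within $\beta$, with $r_0=0$.

Paths between the virtual ends are valid chains, and their weight is $\mathcal R$ up to $O(N^2\beta)$. A shortest and a longest path give $m^-$ and $m^+$. ∎

## Appendix F. Proof of Proposition IV.2

*The circuit.* Take a 3-CNF formula. For each variable, create a node $a=\mathrm{OR}(a)$, two further nodes $a_1,a_2=\mathrm{OR}(a)$, and the literal nodes

$$a^-=\mathrm{NOR}(a_1,a_2),\qquad a^+=\mathrm{NOR}\big(\mathrm{NOR}(a_1),\mathrm{NOR}(a_2)\big).$$

Each clause node is the NOR of its literal nodes. The output $o$ is the NOR of all clause nodes. Build the network of Appendix D.

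By (P1) and (P2), at least one of $a^+,a^-$ is $0$ in any solution. Set $a$ to true exactly when $a^-$ is $0$. Every false literal then has value $0$. If the formula is unsatisfiable, some clause node is $1$, and so $X_o=0$ in every $(\varepsilon,\eta)$-equilibrium.

If the formula is satisfiable, the circuit has a Boolean solution with output $1$. It extends to an exact fixed point $y^*$ of $\Phi$, with bits everywhere except at the sites $\mathsf c$. Centre the intervals $I_h$ at $y^*_h$. Give them radius $2\omega$ at inverters, $4\omega$ at sites $\mathsf c$, and $40\omega=\frac15$ at sites $\mathsf e$ and $\mathsf s$.

On this box, $|\Phi_h(v)-y_h^*|$ is at most $0$, $2\omega$ and $32\omega$ respectively. Proposition III.4(c) gives an exact equilibrium in the box.

*The probe.* Let $h$ be the last site of the path of $o$, and take $h^\circ=h+(-1,0)$. Place the probe at $h$, $g'=h+(0,-1)$ and $g''=h+(1,-1)$. It is the designated station, and we set $\tau=\mu^4p$. We have $v_h\le\frac14$ in the unsatisfiable case, and $v_h\ge\frac34$ at the exact equilibrium just found.

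The probe's offer equals the average of $L_h-\mu v_h$, $L_{g'}$ and $L_{g''}$, plus $\mu(v_h/3-1/6)$.

If $v_h\le\frac14$, every customer of the probe has $\Delta\ge\mu/12$. By (2), its share is $O(N\zeta^2/\mu)=O(\mu^7p^2/N)\le\tau/N$.

If $v_h\ge\frac34$, consider the point where those three functions are equal. At markup $\mu/24$, the probe beats them there by at least $\mu/24$. By localization, no other offer matters nearby. Its cell thus contains a disc with radius of order $\mu$. By (3), its equilibrium revenue is at least $cp\mu^3$ for an absolute $c>0$. Its markup is at most $1$, since otherwise it would earn $O(N\zeta^2)$. Its share is therefore at least $cp\mu^3\ge\tau$.

To exchange the two conditions, attach the probe to an extra node $\mathrm{NOR}(o)$. ∎

## Appendix G. Proof of Proposition IV.3

Let $Q$ be the polygon, and let $\chi=1-2/\sqrt{27}$. The markup at which station $i$ loses its last customer is

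$$H_i(m)=\Big(\max_{z\in Q}\min_{j\ne i}\big(a_i\cdot z-c_i-V_j(z)\big)\Big)^+ .$$

It is polynomially bounded, computable by linear programming, and $1$-Lipschitz in $m$ for the sup norm. So $m\mapsto\chi H(m)$ is a contraction, and iteration approximates its fixed point in polynomial time. Revenues are polynomially Lipschitz on the relevant range, so it suffices to analyze the fixed point.

Fix $i$, and write $H=H_i(m)$ and $\alpha(t)=\alpha_i(t,m_{-i})$. If $H=0$, no markup earns anything. Otherwise only markups $t<H$ matter.

For $t\ge\chi H$, monotonicity gives $t\alpha(t)\le H\alpha(\chi H)$. For $t<\chi H$, we use that $\sqrt\alpha$ is concave on $[0,H]$, by the Brunn–Minkowski inequality. This gives

$$t\,\alpha(t)\le\frac{t(H-t)^2}{(1-\chi)^2H^2}\,\alpha(\chi H)\le\frac{4H}{27(1-\chi)^2}\,\alpha(\chi H)=H\alpha(\chi H).$$

The station earns $\chi H\alpha(\chi H)$, which is at least $\chi$ times its best-response revenue. ∎
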